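# On the number of outputs needed for incremental integral input/output-to-state stability on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how many outputs are needed to make a given nonlinear control system incrementally integral input/output-to-state stable (i-iIOSS). The state set is compact and forward invariant, the inputs are measurable with values in compact sets, and the dynamics satisfy an Osgood condition. We construct one continuous scalar output that does not depend on the dynamics. A system having it among its outputs is i-iIOSS if and only if the outputs separate any two states that a common relaxed input holds at rest. This static condition determines the least number of continuous outputs up to one, for any number of inputs, and the gap of one cannot be removed. For Lipschitz dynamics, $p\ge1$ polynomial outputs can achieve i-iIOSS with quadratic gains if and only if $p$ outputs of class $C^1$ achieve it near the rest points. In every even dimension $n$, there is a smooth system that needs $n$ outputs of class $C^1$ but only one Hölder continuous output.

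**Index Terms—** Detectability, incremental stability, nonlinear systems, sensor design, state estimation.

## I. Introduction

Incremental input/output-to-state stability [1] is a standard notion of nonlinear detectability, and its time-discounted forms [2], [3] underlie the stability theory of moving horizon estimation. Schiller and Müller [4] introduced the integral variant i-iIOSS for continuous-time systems. They characterized it by Lyapunov functions, proved it necessary for robust state estimation, and applied it in [5]. Their framework allows measurable inputs and requires only a modulus of continuity from the output map. This suggests a question: if the dynamics are given and the output map may be chosen in this class, how many components must it have?

For linear systems with linear outputs, the answer is the largest geometric multiplicity of an eigenvalue in the closed right half-plane. For nonlinear systems without inputs, one output is generically enough for observability [6], [7]; see [8] for merely continuous outputs. The Bebutov–Kakutani theorem [9], refined in [10], identifies the only obstruction: a flow on a compact metric space is observable through some continuous scalar output if and only if its set of equilibria embeds in the real line.

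With inputs, observability for all inputs of a suitable class is generic when there are more outputs than inputs [11], [12]; see [13] for discrete time. It is not generic otherwise [14]. These results do not give the least number of outputs for a given system. When disturbances act on all $n$ state equations, they do not improve on measuring the whole state.

We show that, on compact invariant sets and with compact input sets, the number of outputs is governed by the states that can be held at rest. Our first contribution (Section III) is a scalar output $\varphi$ that serves all systems on a given state set at once. It can have any prescribed modulus $\kappa_2$ with $\kappa_2(s)/s\to\infty$ as $s\to0$. If $\varphi$ is one of the outputs, i-iIOSS reduces to a static separation condition (Theorem 1). For Lipschitz data and a power-type version of that condition, a Hölder continuous $\varphi$ gives power gains and exponential decay (Theorem 2).

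Our second contribution (Section IV) is an exact local-to-global principle for smooth outputs, Lipschitz dynamics, and quadratic gains, which are the gains used in [5]. The whole state set needs no more outputs than a neighborhood of the rest points, provided at least one output is allowed (Theorem 3). In particular, one polynomial suffices if there are no rest points. This can be read as a Bebutov–Kakutani theorem for control systems. Section V shows that the count in Section III is sharp and can fail for $C^1$ outputs.

The constructions borrow two classical ideas: the rapidly increasing frequencies of Weierstrass's function, and the nested-interval argument for lacunary series [15]. A topological relative of $\varphi$ is given by Bing maps, whose level sets contain no arcs [16]. Here we have to control two curves simultaneously, which we do by modulating amplitudes.

*Notation:* We write $|x|$ for the Euclidean norm, $x^i$ for the $i$th coordinate, $B(a,r)$ for the open ball, and $\operatorname{co}$ for the convex hull. Matrices carry the induced norm. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Given two curves $x_1,x_2$ and a function $g$, we put $x_\Delta=x_1-x_2$ and $\Delta g(t)=g(x_1(t))-g(x_2(t))$. Unnumbered constants $c,C>0$ may change from line to line and never depend on the trajectories.

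## II. Setup and Preliminaries

We consider
$$\dot x=f(x,u,d),\qquad y=h(x),\tag{1}$$
with state in $\mathcal X\subset\mathbb R^n$, unknown input in $\mathcal U\subset\mathbb R^m$, and known input in $\mathcal D\subset\mathbb R^q$. These three sets are nonempty and compact, the inputs are measurable, and $h:\mathcal X\to\mathbb R^p$ is continuous. The case $p=0$ is allowed. We put $\mathcal V=\mathcal U\times\mathcal D$.

**Assumption 1.** The map $f$ is continuous and
$$|f(a,u,d)-f(b,u',d)|\le\kappa_1(|a-b|)+\kappa_1(|u-u'|),$$
where $\kappa_1$ is continuous, non-decreasing, zero exactly at $0$, and $\int_0^1ds/\kappa_1(s)=\infty$. For every initial state $\chi\in\mathcal X$ and all inputs, (1) has a solution in $\mathcal X$ on $[0,\infty)$.

Solutions are unique by Osgood's criterion. We call $f$ *Lipschitz* if $\kappa_1(s)=Ls$, and we fix a bound $M\ge1$ for $|f|$. The normalization $f(0,0,0)=0$ of [4] is not needed. A dilation changes only constants and moduli, so in the constructions we assume $\mathcal X\subset Q:=[-1,1]^n$.

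A *pair of trajectories* consists of two solutions $x_1,x_2$ with initial states $\chi_1,\chi_2$, inputs $u_1,u_2$, and the same $d$.

**Definition 1 (i-iIOSS [4]).** System (1) is *i-iIOSS* if there are $\alpha,\alpha_x,\alpha_u,\alpha_y\in\mathcal K_\infty$ and $\lambda\in(0,1)$ such that
$$\alpha(|x_\Delta(t)|)\le\alpha_x(|\chi_\Delta|)\lambda^t+\int_0^t\lambda^{t-\tau}\big(\alpha_u(|u_\Delta|)+\alpha_y(|y_\Delta|)\big)d\tau\tag{2}$$
for all pairs of trajectories and all $t\ge0$. It is *quadratically i-iIOSS* if one can take $\alpha(s)=s^2$ and $\alpha_x(s)=\alpha_u(s)=\alpha_y(s)=Cs^2$. Either property holds *on* $\mathcal O\subset\mathcal X$ if (2) holds whenever both trajectories stay in $\mathcal O$ on $[0,t]$.

A *robustly globally asymptotically stable (RGAS) observer* [4, Def. 3] assigns an estimate $\hat x(t)\in\mathcal X$ to a prior $\bar\chi$ and to signals $\bar u,d,\bar y$ on $[0,t)$, with $\hat x(0)=\bar\chi$. For all such data and every solution $x$ with known input $d$, a fixed bound of the form (2) must hold with $x-\hat x$, $\chi-\bar\chi$, $u-\bar u$, $y-\bar y$ as the four differences.

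**Definition 2 (Rest points and rest pairs).** For $a,b\in\mathcal X$, let
$$\delta(a,b)=\operatorname{dist}\big(0,\operatorname{co}\{(f(a,v),f(b,v)):v\in\mathcal V\}\big).\tag{3}$$
The set of *rest points* is $\mathcal E=\{a:\delta(a,a)=0\}$. We call $(a,b)$ a *rest pair* if $a\ne b$ and $\delta(a,b)=0$. A map $h$ *separates rest pairs* if $h(a)\neq h(b)$ for every rest pair.

The function $\delta$ is continuous, so $\mathcal E$ is compact. The two states of a rest pair are equilibria for the *same* relaxed input, that is, for the same probability distribution on $\mathcal V$. Thus there may be many rest points and no rest pairs. For $\dot x=Ax+Bu$, a rest pair satisfies $a-b\in\ker A$, so separation corresponds to the Hautus test at the eigenvalue zero alone.

**Definition 3 (Universal output).** A continuous function $\varphi:\mathcal X\to\mathbb R$ is *universal* if any two Lipschitz curves $z_1,z_2:[0,T]\to\mathcal X$ satisfying $z_1(t)\ne z_2(t)$ and $\varphi(z_1(t))=\varphi(z_2(t))$ for all $t$ are both constant.

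## III. A universal output for i-iIOSS

Let $N=2n^2$, and let $(i_k,j_k,\sigma_k)_{k\ge1}$ run through $\{1,\dots,n\}^2\times\{-1,1\}$ with period $N$. For frequencies $\omega_k\ge1$ and non-increasing, summable amplitudes $\mu_k\in(0,1]$, define on $Q$
$$\varphi=\sum_{k\ge1}\varphi_k,\qquad\varphi_k(x)=\mu_k\,\frac{1+\sigma_kx^{j_k}}2\,\cos(\omega_kx^{i_k}).\tag{4}$$
The middle factor lies in $[0,1]$, and
$$|\varphi_k(a)-\varphi_k(b)|\le2\mu_k\min\{1,\omega_k|a-b|\}.\tag{5}$$
The $k$th term dominates the others at its own scale when
$$\varepsilon_k:=\frac{1+\sum_{l<k}\mu_l\omega_l}{\mu_k\omega_k}+\frac{\sum_{l>k}\mu_l}{\mu_k}$$
is small. The next lemma, proved in Appendix A, makes this precise.

**Lemma 1.** Let $g:Q\to\mathbb R$ have Lipschitz constant $L_g$, let $z_1,z_2:[0,T]\to Q$ have Lipschitz constant $1/T$, and let $r,\rho>0$. Suppose that:

- $|z_1^j-z_2^j|\ge r$ on $[0,T]$ for some $j$;
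- some coordinate of $z_1$ or $z_2$ differs by at least $\rho$ between the times $0$ and $T$;
- $\varepsilon_k\le r\rho/(16\pi(2+L_g))$ for all $k\ge k_0$.

Then $\max_{[0,T]}|\Delta(\varphi+g)|\ge r\mu_{k_0+N}/4$.

**Proposition 1.** Let $\kappa_2\in\mathcal K_\infty$ satisfy $\kappa_2(s)/s\to\infty$ as $s\to0$. Then there is a universal output with $|\varphi(a)-\varphi(b)|\le\kappa_2(|a-b|)$. If $n\ge2$ and $\mathcal X$ has an interior point, no Lipschitz function is universal.

*Proof. Part I (Existence):* Put $\mu_0=1$ and
$$\mu_k=2^{-k-1}\omega_k^{-1}\inf_{0<s\le1/\omega_k}\kappa_2(s)/s,\qquad k\ge1.$$
For fixed $k$, we have $\mu_k\to0$ and $\mu_k\omega_k\to\infty$ as $\omega_k\to\infty$. Hence the $\omega_k$ can be chosen successively so that
$$\mu_k\le\mu_{k-1}/k,\qquad\mu_k\omega_k\ge k\Big(1+\sum_{1\le l<k}\mu_l\omega_l\Big).$$
Then $\varepsilon_k\le2/k$. By (5), $\varphi_k$ has modulus $2^{-k}\kappa_2$, so $\varphi$ has modulus $\kappa_2$.

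Let $z_1,z_2$ be Lipschitz curves, not both constant, with $z_1(t)\ne z_2(t)$ for all $t$. Divide the time interval into short pieces, so that on each piece some coordinate of $z_\Delta$ stays away from zero and the length times the Lipschitz constant is at most one. One piece has a subinterval at whose endpoints $(z_1,z_2)$ takes different values. Lemma 1 with $g=0$ shows that $\Delta\varphi$ does not vanish identically there.

*Part II (Lipschitz functions):* Restrict a Lipschitz function to a two-dimensional square in $\mathcal X$. We claim that some level set contains a rectifiable arc. This is clear if the restriction is constant. Otherwise, the coarea formula gives a level strictly between the minimum and the maximum whose level set has finite length. This compact set separates the square, so it contains a nondegenerate continuum. A continuum of finite length is arcwise connected [17, Ch. 3], which proves the claim. Now let $z_1$ traverse the first half of the arc while $z_2$ stays at the far endpoint. ∎

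**Theorem 1.** Let Assumption 1 hold, and let one component of $h$ be universal. The following are equivalent:

(i) System (1) is i-iIOSS.

(ii) System (1) admits an RGAS observer.

(iii) The map $h$ separates rest pairs.

In this case, for every $\lambda\in(0,1)$, (2) holds with $\alpha_x=\alpha_u=\alpha_y=\mathrm{id}$ and some $\alpha\in\mathcal K_\infty$.

*Proof. Part I ((iii) implies (i)):* Fix $\lambda\in(0,1)$ and put
$$J(t)=|\chi_\Delta|\lambda^t+\int_0^t\lambda^{t-\tau}(|u_\Delta|+|y_\Delta|)\,d\tau.$$
For $r>0$, let $\beta(r)$ be the infimum of $J(t)$ over all pairs of trajectories and all $t$ with $|x_\Delta(t)|\ge r$. The function $\beta$ is non-decreasing and is infinite for $r>\operatorname{diam}\mathcal X$. If it is positive, it has a minorant $\alpha\in\mathcal K_\infty$, and $\alpha(|x_\Delta(t)|)\le J(t)$ follows.

Suppose that $\beta(r)=0$. Take a sequence of pairs and times $t_k$ with $|x_\Delta(t_k)|\ge r$ and $J(t_k)\to0$. Let $T=r/(4M)$. Since $|\dot x_\Delta|\le2M$, we have $|x_\Delta|\ge r/2$ on $[\max\{0,t_k-T\},t_k]$. If $t_k\le T$, then $J(t_k)\ge\lambda^Tr/2$. Thus $t_k>T$ for large $k$.

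Shift $[t_k-T,t_k]$ to $[0,T]$. On this interval, $u_\Delta$ and $y_\Delta$ tend to zero in $L^1$. By the Arzelà–Ascoli theorem, a subsequence of the pairs converges uniformly to Lipschitz curves $z_1,z_2$ with $|z_\Delta|\ge r/2$ and $h(z_1)=h(z_2)$. By universality, $z_1\equiv a$ and $z_2\equiv b$ are constant. Along this subsequence,
$$\frac1T\int_0^T\big(f(x_1,u_1,d),f(x_2,u_2,d)\big)\,d\tau\to0.$$
Replacing $x_1,x_2,u_2$ by $a,b,u_1$ changes these averages by a quantity that tends to zero, by Assumption 1 and bounded convergence in measure. The new averages belong to the compact convex set in (3). Hence $(a,b)$ is a rest pair with $h(a)=h(b)$, contrary to (iii).

*Part II ((i) implies (iii)):* Let $(a,b)$ be a rest pair with $h(a)=h(b)$. There are finitely many $v_i\in\mathcal V$ and convex weights $c_i$ with
$$\textstyle\sum_ic_if(a,v_i)=\sum_ic_if(b,v_i)=0.$$
Apply the $\epsilon$-periodic input that equals $v_i$ for a fraction $c_i$ of each period, starting from $\chi_1=a$ and $\chi_2=b$. Then
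$$|x_1(t)-a|\le M\epsilon+\int_0^t\kappa_1(|x_1-a|)\,d\tau.$$
Bihari's inequality (cf. the proof of [4, Lem. 1]) gives $\int_{M\epsilon}^{|x_1(t)-a|}ds/\kappa_1(s)\le t$. By the Osgood condition, $x_1\to a$ locally uniformly as $\epsilon\to0$, and likewise $x_2\to b$. In the limit, (2) gives $\alpha(|a-b|)\le\alpha_x(|a-b|)\lambda^t$ for all $t$, which is impossible.

*Part III (Observers):* That (ii) implies (i) is [4, Prop. 2]. Under (iii), we use full information estimation, cf. [5, Rem. 6]. Assign to a solution $x'$ with initial state $\chi'$ and inputs $(u',d)$ the cost
$$|\chi'-\bar\chi|\lambda^t+\int_0^t\lambda^{t-\tau}\big(|u'-\bar u|+|h(x')-\bar y|\big)d\tau.$$
Let $\hat x(t)$ be an accumulation point of $x'(t)$ along a minimizing sequence. Then $\hat x(0)=\bar\chi$. For the pair $(x,x')$, the quantity $J(t)$ is at most the sum of the two costs. By Part I, $\alpha(|x(t)-\hat x(t)|)$ is at most twice the cost of $x$. This is the RGAS estimate. ∎

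Let $p_{\rm s}$ be the least number of components of a continuous map that separates rest pairs. Let $p_*$ be the least number of components of a continuous output that makes (1) i-iIOSS.

**Corollary 1.** Under Assumption 1, $p_{\rm s}\le p_*\le p_{\rm s}+1$. In particular, the scalar output of Proposition 1 makes every such system on $\mathcal X$ without rest pairs i-iIOSS.

*Proof.* Part II above does not use universality and gives the lower bound. For the upper bound, append $\varphi$ to a separating map. ∎

Theorem 1 gives no information about $\alpha$. For a quantitative statement, fix $\theta\in(0,1)$ and let $\varphi^\theta$ be the function (4) with $\omega_k=2^{2^k}$ and $\mu_k=\omega_k^{-\theta}$. The following result is proved in Appendix B.

**Theorem 2.** The function $\varphi^\theta$ is universal and $\theta$-Hölder continuous. Let Assumption 1 hold with $f$ Lipschitz. Let $h_0$ be a Lipschitz map, possibly with no components, such that
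$$\delta(a,b)+|h_0(a)-h_0(b)|\ge c_0|a-b|^\nu\qquad(a,b\in\mathcal X)\tag{6}$$
for some $c_0>0$ and $\nu\ge1$. Then for $h=(h_0,\varphi^\theta)$ and every $\lambda\in(0,1)$, there are $\gamma\ge1$ and $C$ such that
$$|x_\Delta(t)|^\gamma\le C|\chi_\Delta|^\gamma\lambda^t+C\int_0^t\lambda^{t-\tau}(|u_\Delta|+|y_\Delta|)\,d\tau\tag{7}$$
for all pairs of trajectories and all $t\ge0$.

**Remark 1.** If $\mathcal X,\mathcal V,f,h_0$ are semialgebraic, then so is $\delta$, by the theorems of Carathéodory and Tarski–Seidenberg. If $h_0$ separates rest pairs, the left-hand side of (6) vanishes only where $a=b$. The Łojasiewicz inequality [18, Sec. 2.6] then gives (6) automatically.

**Remark 2.** By Lemma 1, $g+\epsilon\varphi$ is universal for every Lipschitz $g$ and every $\epsilon\ne0$. Universal outputs are therefore dense among the continuous functions on $\mathcal X$.

## IV. Polynomial outputs with quadratic gains

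We now require smooth outputs and allow them to depend on $f$. Away from $\mathcal E$, some linear function of the state increases locally under every input. It can serve as the phase of a carrier wave, whose amplitude transmits a coordinate of the state. The next lemma, proved in Appendix C, adds finitely many such carriers to an output while retaining the information that the output already carries.

**Lemma 2.** Let Assumption 1 hold with $f$ Lipschitz. Let $\mathcal W\subset\mathcal X\setminus\mathcal E$ be compact, $g\in C^1(\mathbb R^n)$, and $\eta>0$. There are a polynomial $\hat g$ and a constant $C$ such that
$$|\Delta g(t)|+\iota(t)|x_\Delta(t)|\le\eta|x_\Delta(t)|+C\int_{t-1}^t(|u_\Delta|+|\Delta\hat g|)\,d\tau\tag{8}$$
for all pairs of trajectories and all $t\ge1$. Here $\iota(t)=1$ if $x_1(t)$ or $x_2(t)$ lies in $\mathcal W$, and $\iota(t)=0$ otherwise.

**Theorem 3.** Let Assumption 1 hold with $f$ Lipschitz, and let $p\ge1$. The following are equivalent:

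(i) Some polynomial output $h:\mathbb R^n\to\mathbb R^p$ makes (1) quadratically i-iIOSS.

(ii) Some $C^1$ output $h_0:\mathbb R^n\to\mathbb R^p$ makes (1) quadratically i-iIOSS on a relatively open set $\mathcal O\subset\mathcal X$ containing $\mathcal E$.

In particular, one polynomial output suffices if $\mathcal E=\emptyset$.

*Proof.* If (i) holds, take $\mathcal O=\mathcal X$. Conversely, let (ii) hold with constant $C_0\ge1$ and discount factor $\lambda^2$. Choose $\eta\in(0,1/2]$ with $2pC_0\eta^2\le|\ln\lambda|/2$. Apply Lemma 2 with $\mathcal W=\mathcal X\setminus\mathcal O$ to each component of $h_0$, and let $h$ consist of the resulting polynomials.

For a pair of trajectories, put $e=|x_\Delta|$ and
$$J(t)=|\chi_\Delta|^2\lambda^t+\int_0^t\lambda^{t-\tau}(|u_\Delta|^2+|\Delta h|^2)\,d\tau.$$
The function $\lambda^{-t}J(t)$ is non-decreasing. We use (8) and the Cauchy–Schwarz inequality for $t\ge1$, and Gronwall's inequality for $t\le1$. This gives
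$$|\Delta h_0(t)|^2\le2p\eta^2e(t)^2+CJ(t)\quad\text{for all }t\ge0,\tag{9}$$
$$e(t)^2\le CJ(t)\quad\text{if }t=0\text{ or }\iota(t)=1.\tag{10}$$

Given $t$, let $t_0$ be the last time in $[0,t]$ with $\iota(t_0)=1$, or $t_0=0$ if there is none. Both trajectories lie in $\mathcal O$ on $(t_0,t]$. Applying (ii) from initial times decreasing to $t_0$, we obtain
$$e(t)^2\le C_0\lambda^{2(t-t_0)}e(t_0)^2+C_0\int_{t_0}^t\lambda^{2(t-\tau)}(|u_\Delta|^2+|\Delta h_0|^2)\,d\tau.$$
This also holds trivially if $t_0=t$. Inserting (9), (10), and $J(\tau)\le\lambda^{\tau-t}J(t)$ yields
$$e(t)^2\le CJ(t)+\frac{|\ln\lambda|}2\int_0^t\lambda^{2(t-\tau)}e(\tau)^2\,d\tau.$$
Let $E(t)=\max_{\tau\le t}\lambda^{-\tau}e(\tau)^2$. Since $\int_0^t\lambda^{t-\tau}d\tau\le1/|\ln\lambda|$, it follows that $E(t)\le C\lambda^{-t}J(t)+E(t)/2$. Hence $e(t)^2\le2CJ(t)$, which is (i).

If $\mathcal E=\emptyset$, then (ii) holds with $\mathcal O=\emptyset$. ∎

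For small disturbances in all $n$ state equations, the theorem gives an explicit count.

**Corollary 2.** Let $f=f_0(x)+u$, where $f_0\in C^1(\mathbb R^n,\mathbb R^n)$ has finitely many zeros in $\mathcal X$, all in its interior. Let $\mathcal U=\{|u|\le\epsilon\}$, and suppose that $\mathcal X$ is forward invariant for small $\epsilon$. Let $\bar p$ be the largest geometric multiplicity of an eigenvalue with non-negative real part of $Df_0$ at these zeros, with $\bar p=0$ if there is none. For all sufficiently small $\epsilon$, quadratic i-iIOSS can be achieved with $p\ge1$ polynomial outputs if and only if $p\ge\bar p$.

*Proof.* Let $a_i$ be the zeros and $A_i=Df_0(a_i)$. Linearizing the quadratic estimate at $a_i$ with $u_1=u_2=0$ shows that $(A_i,Dh(a_i))$ is detectable. The Hautus test gives $p\ge\bar p$.

Conversely, if $p\ge\bar p$, there are $C_i\in\mathbb R^{p\times n}$ and $K_i$ such that $A_i-K_iC_i$ is Hurwitz. For two trajectories in a ball $B_i$ about $a_i$,
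$$\dot x_\Delta=(A_i-K_iC_i)x_\Delta+K_iC_ix_\Delta+u_\Delta+R,$$
where $|R|/|x_\Delta|$ tends to zero uniformly with the radius. For small balls, a quadratic Lyapunov function for $A_i-K_iC_i$ gives quadratic i-iIOSS on $B_i$ with output $C_ix$.

Choose distinct $b_i\in\mathbb R^p$ and a smooth $h_0$ equal to $C_i(x-a_i)+b_i$ on $B_i$. Take the balls so small that their closures are disjoint and have disjoint images. For trajectories in different balls, $|\chi_\Delta|$ and $|\Delta h_0|$ are bounded below while $x_\Delta$ is bounded, so the quadratic estimate holds as well. Finally, $\mathcal E=\{x\in\mathcal X:|f_0(x)|\le\epsilon\}\subset\bigcup_iB_i$ for small $\epsilon$, and Theorem 3 applies. ∎

## V. Sharpness

Both examples use a twist map. Identify $\mathbb R^{2l}$ with $\mathbb C^l$ and put
$$\Theta(x)=e^{\mathrm i\vartheta(|x|)}x,$$
where $\vartheta$ is smooth, equal to $0$ on $[0,1]$, and equal to $\pi$ on $[2,\infty)$. Thus $\Theta(x)=x$ for $|x|\le1$ and $\Theta(x)=-x$ for $|x|\ge2$. The inverse $x\mapsto e^{-\mathrm i\vartheta(|x|)}x$ has a Lipschitz constant $\ell\ge1$.

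**Proposition 2.** For every even $n$, there is a smooth system on a ball in $\mathbb R^n$ that satisfies Assumption 1 and has the following properties. It satisfies (7) with the single output $\varphi^\theta$, for any $\theta\in(0,1)$. It is not i-iIOSS for any $C^1$ output with fewer than $n$ components.

*Proof.* Let
$$f(x,u,d)=\Theta(x)+d\,x+u,$$
with $|x|\le2$, $|u|\le1$, and a matrix $d\in\mathbb R^{n\times n}$ with $|d|\le1/(4\ell)$. On $|x|=2$ we have $x\cdot f\le-4+1+2<0$, so the ball is forward invariant. Since $f$ is affine in the inputs and $\mathcal V$ is convex,
$$\delta(a,b)\ge\min_v\frac{|f(a,v)-f(b,v)|}{\sqrt2}\ge\frac{|a-b|}{2\ell}.$$
Theorem 2 therefore applies without $h_0$.

Now let $h$ be $C^1$ with $p<n$. The rank of $Dh$ attains its maximum over $B(0,1/2)$ on an open set. By the rank theorem, $h$ is constant along a $C^1$ curve $z:[0,s_0]\to B(0,1/2)$ with $z'(0)\ne0$. For $s>0$, put
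$$e(s)=z(s)-z(0),\qquad d(s)=\frac{(sz'(s)-e(s))\,e(s)^\top}{|e(s)|^2},\qquad u(s)=-z(0)-d(s)z(0).$$
Near $s=0$, we have $|e(s)|\ge cs$ and $sz'(s)-e(s)=o(s)$. These input values are thus admissible if $s_0$ is small.

Use them with $s=\epsilon\exp(t)$. Then $x_1\equiv z(0)$ and $x_2(t)=z(\epsilon\exp(t))$ are solutions up to the time $\ln(s_0/\epsilon)$, with equal inputs and equal outputs. Estimate (2) would give $\alpha(|e(s_0)|)\le\alpha_x(|e(\epsilon)|)$, which fails as $\epsilon\to0$. ∎

The lower bound in Corollary 1 is attained, for example, by $f=0$. Proposition 2 attains the upper bound with $p_{\rm s}=0$. The additional output can also be necessary when other outputs are already present.

**Proposition 3.** For every $k\ge1$, there is a smooth system satisfying Assumption 1 with $p_{\rm s}=k$ and $p_*=k+1$.

*Proof.* The state is $(\xi,z)\in\mathbb R^k\times\mathbb R^2$ with $|\xi|\le1$ and $|z|\le3$. The only input is $d=(b,c,A)\in\mathbb R^k\times\mathbb R^2\times\mathbb R^{2\times k}$, with $|b|,|c|,|A|\le1$. With $\Gamma(w)=|w|^2w$, let
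$$\dot\xi=0,\qquad\dot z=\Gamma(\Theta(z)-c)-A(\xi-b).$$
On $|z|=3$ we have $z\cdot\dot z\le-24+6<0$, so the state set is forward invariant.

The map $\Gamma$ is strictly monotone. For two states $(\xi,z)\ne(\xi,z')$, we therefore have $(\Theta(z)-\Theta(z'))\cdot(\dot z-\dot z')>0$ for every input value. Such states do not form a rest pair, so the map $(\xi,z)\mapsto\xi$ separates rest pairs.

On the other hand, $(\xi,z)$ and $(\xi',z')$ form a rest pair whenever
$$|z|,|z'|\le1,\qquad\xi\ne\xi',\qquad|z-z'|^3\le|\xi-\xi'|.\tag{11}$$
Indeed, take $b=\xi$, $c=z$, and $A$ with $A(\xi'-\xi)=\Gamma(z'-z)$. Every separating map is thus injective on $\{z=0\}$, and invariance of domain gives $p_{\rm s}=k$.

Suppose that an output $h$ with $k$ components yields i-iIOSS. Then it separates rest pairs. The injective map $h(\cdot,0)$ has Brouwer degree $\pm1$ at $h(0,0)$. Hence there is $\epsilon\in(0,1]$ such that, for each $|z|\le\epsilon$, some $\xi(z)$ satisfies $h(\xi(z),z)=h(0,0)$. Injectivity gives $\xi(0)=0$.

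No two of these points form a rest pair, so (11) gives $|\xi(z)-\xi(z')|\le|z-z'|^3$. Thus $\xi(\cdot)$ has derivative zero and vanishes identically. In other words, $h(0,z)=h(0,0)$ for $|z|\le\epsilon$.

For $d=0$ and $|z|\le1$, the dynamics are $\dot z=|z|^2z$. Solutions with $\xi=0$ that start arbitrarily close to the equilibrium at the origin reach $|z|=\epsilon$, and they have the same output as that equilibrium until then. This contradicts (2). Corollary 1 now gives $p_*=k+1$. ∎

**Remark 3.** These are existence results. The exponent in (7), and the degrees and constants in Theorem 3, may be very large. Our proofs use compactness of the state and input sets, and the counts refer to outputs without direct feedthrough. We have not decided whether Corollary 1 holds for outputs that are Lipschitz but not $C^1$. Proposition 1 shows only that universality cannot provide such outputs.

## Appendix

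### A. Proof of Lemma 1

Exchanging the curves if necessary, assume that $|z_1^i(T)-z_1^i(0)|\ge\rho$. By continuity, there is a sign $\sigma$ with $\sigma(z_1^j-z_2^j)\ge r$ on $[0,T]$. Choose $k$ with $k_0\le k<k_0+N$ and $(i_k,j_k,\sigma_k)=(i,j,\sigma)$.

Note that $\rho\le1$, $r\le2$, and $\varepsilon_k\ge1/\omega_k$. The hypothesis on $\varepsilon_k$ thus gives $\rho\omega_k\ge16\pi$, so
$$P:=\lfloor\rho\omega_k/(2\pi)\rfloor\ge\rho\omega_k/(4\pi).$$
Divide $[0,T]$ into $P$ equal intervals. On one of them, $z_1^i$ changes by at least $\rho/P\ge2\pi/\omega_k$. This interval contains times $t_\pm$ with $\cos(\omega_kz_1^i(t_\pm))=\pm1$.

The amplitude of $\varphi_k$ at $z_1$ exceeds its amplitude at $z_2$ by at least $\mu_kr/2$. Whatever the phase at $z_2$ may be, it follows that
$$\Delta\varphi_k(t_+)\ge\mu_kr/2,\qquad\Delta\varphi_k(t_-)\le-\mu_kr/2.$$

Let $Y=\Delta(\varphi+g)$. Between $t_-$ and $t_+$, each curve moves by at most $1/P\le4\pi/(\rho\omega_k)$. By (5), the contribution of $g$ and of the terms $l\ne k$ to $Y(t_+)-Y(t_-)$ is in absolute value at most
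$$\frac{8\pi}{\rho\omega_k}\Big(L_g+2\sum_{l<k}\mu_l\omega_l\Big)+4\sum_{l>k}\mu_l\le\frac{8\pi(2+L_g)}\rho\,\mu_k\varepsilon_k\le\frac{\mu_kr}2.$$
Hence $Y(t_+)-Y(t_-)\ge\mu_kr/2$, and $\max|Y|\ge\mu_kr/4\ge\mu_{k_0+N}r/4$. ∎

### B. Proof of Theorem 2

*Part I (The function $\varphi^\theta$):* The $\omega_k$ are distinct powers of two. By (5), the modulus of $\varphi^\theta$ is at most
$$2\sum_{j\ge0}2^{-\theta j}\min\{1,2^js\}\le Cs^\theta.$$
Since $\omega_{k+1}=\omega_k^2$, summing geometric series gives $\varepsilon_k\le C_1\omega_k^{-\beta}$ with $\beta=\min\{\theta,(1-\theta)/2\}$. Universality follows as in Proposition 1.

In Lemma 1 with $g=0$, let $k_0$ be the first index with $C_1\omega_{k_0}^{-\beta}\le r\rho/(32\pi)$. By minimality and $r\rho\le2$, we have $\omega_{k_0}\le C(r\rho)^{-2/\beta}$. Moreover, $\mu_{k_0+N}=\omega_{k_0}^{-\theta2^N}$. The first two hypotheses of the lemma therefore imply
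$$\max|\Delta\varphi^\theta|\ge c\,r\,(r\rho)^{\theta2^{N+1}/\beta}.\tag{12}$$

*Part II (A window estimate):* Let $t\ge1$, $a=x_1(t)$, $b=x_2(t)$, $s=|a-b|>0$, and
$$I=\int_{t-1}^t(|u_\Delta|+|y_\Delta|)\,d\tau.$$
Let $L$ be a Lipschitz constant for both $f$ and $h_0$. Since $s$ is bounded and $\nu\ge1$, there is a fixed $c_1>0$ such that $T=c_1s^\nu$ satisfies
$$MT\le1,\qquad2MT\le\frac s{2\sqrt n},\qquad2LMT\le\frac{c_0s^\nu}4.$$

If $|h_0(a)-h_0(b)|\ge c_0s^\nu/2$, then $|y_\Delta|\ge c_0s^\nu/4$ on $[t-T,t]$, and so $I\ge cs^{2\nu}$.

Otherwise, (6) gives $\delta(a,b)\ge c_0s^\nu/2$. Put $z=(x_1,x_2)$ and compare $\dot z$ with $(f(a,u_1,d),f(b,u_1,d))$. The average of the latter lies in the convex set in (3), so
$$|z(t)-z(t-T)|\ge T\delta(a,b)-2LMT^2-LI\ge\frac{c_0Ts^\nu}4-LI.$$
If $LI\ge c_0Ts^\nu/8$, then again $I\ge cs^{2\nu}$. If not, the first two hypotheses of Lemma 1 hold on $[t-T,t]$ with
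$$r=\frac s{2\sqrt n},\qquad\rho=\frac{c_0Ts^\nu}{8\sqrt{2n}}.$$
By (12), $\max_{[t-1,t]}|y_\Delta|\ge cs^{\gamma_0}$ for a fixed $\gamma_0$. The signal $y_\Delta$ is bounded and $\theta$-Hölder on $[t-1,t]$, with uniform constants. Hence $I\ge cs^{\gamma_0(1+1/\theta)}$.

In every case, $s^\gamma\le CI$ with $\gamma=\max\{2\nu,\gamma_0(1+1/\theta)\}$. This proves (7) for $t\ge1$.

For $t\le1$, Gronwall's inequality gives $|x_\Delta(t)|\le e^L(|\chi_\Delta|+L\int_0^t|u_\Delta|\,d\tau)$. Raising this to the power $\gamma$ and using that the integral is bounded proves (7) in this case too. ∎

### C. Proof of Lemma 2

*Part I (Carriers):* By compactness, there is $c_1>0$ with $\operatorname{dist}(0,\operatorname{co}f(a,\mathcal V))\ge2c_1$ for all $a\in\mathcal W$. Let $w_a$ be the unit vector pointing to the nearest point of this convex set. With $\varrho=c_1/(3L)$,
$$w_a\cdot f(x,v)\ge c_1\qquad(x\in\mathcal X,\ |x-a|\le3\varrho,\ v\in\mathcal V).\tag{13}$$

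Cover $\mathcal W$ by finitely many balls $B(a_i,\varrho)$ with $a_i\in\mathcal W$. Choose smooth $\beta_i\ge0$ equal to one on $B(a_i,\varrho)$ and supported in $B(a_i,2\varrho)$. For $a\in B(a_i,\varrho)$ and any $b$,
$$a^j-b^j=\big[(1+a^j)\beta_i(a)-(1+b^j)\beta_i(b)\big]-(1+b^j)\big[\beta_i(a)-\beta_i(b)\big].$$
List the functions $2n\beta_i$ and $(1+x^j)\beta_i$ as $\zeta_1,\dots,\zeta_K$, and let $w_k$ be the vector $w_{a_i}$ belonging to $\zeta_k$. If $\mathcal W=\emptyset$, take $K=0$. The $\zeta_k$ are non-negative on $Q$, and the identity above gives
$$\sum_k|\zeta_k(a)-\zeta_k(b)|\ge|a-b|\qquad(a\in\mathcal W,\ b\in\mathcal X).\tag{14}$$

*Part II (Frequencies):* By a time shift, we may take $t=1$. Assume first that $u_1=u_2$, and put $s=|x_\Delta(1)|$. Gronwall's inequality, applied backward in time, gives $|x_\Delta|\le e^Ls$ and $|\dot x_\Delta|\le Le^Ls$ on $[0,1]$. For any smooth $G$, the signal $\Delta G$ thus has Lipschitz constant $\Lambda(G)s$ on $[0,1]$, where
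$$\Lambda(G)=e^L\Big(M\max_Q|\nabla^2G|+L\max_Q|\nabla G|\Big).$$

Put $\eta'=\eta/4$ and choose a smooth $\tilde g$ with $\max_Q|\nabla(g-\tilde g)|\le\eta'e^{-L}$. For frequencies $\Omega_k>0$, define
$$G_k(x)=\zeta_k(x)\cos(\Omega_kw_k\cdot x),\qquad\tau_k=\frac{2\pi}{c_1\Omega_k},$$
$$\Lambda_k=\Lambda(\tilde g)+\sum_{l=1}^K\Lambda(\zeta_l)+\sum_{l<k}\Lambda(G_l).$$
The number $\Lambda_k$ involves only the frequencies $\Omega_l$ with $l<k$. We can therefore choose the frequencies successively so that
$$\tau_k\le\min\Big\{\frac\varrho M,\frac1{2K}\Big\},\qquad\tau_k\Lambda_k\le\frac{\eta'}K.$$
Let $H=\tilde g+\sum_kG_k$, and choose a polynomial $\hat g$ with $\max_Q|\nabla(H-\hat g)|\le\eta'e^{-L}$. None of these choices depends on the trajectories.

*Part III (Aligning the phases):* Exchanging the trajectories if necessary, assume that $\Delta\tilde g(1)\ge0$. For $0\le k\le K$, put
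$$S_k=\Delta\tilde g+\sum_{l\le k}\Delta G_l+\sum_{l>k}|\Delta\zeta_l|.$$
Then $S_K=\Delta H$, and (14) gives
$$S_0(1)\ge|\Delta g(1)|+\iota(1)s-\eta's.\tag{15}$$

Starting from $t_0=1$, we construct times $t_k\in[t_{k-1}-\tau_k,t_{k-1}]$ with
$$\Delta G_k(t_k)\ge|\Delta\zeta_k(t_{k-1})|-\Lambda(\zeta_k)\tau_ks.\tag{16}$$
All these times lie in $[1/2,1]$. There are three cases.

- If $\zeta_k$ vanishes at both $x_1(t_{k-1})$ and $x_2(t_{k-1})$, take $t_k=t_{k-1}$.
- Otherwise, if $\Delta\zeta_k(t_{k-1})\ge0$, then $\zeta_k(x_1(t_{k-1}))>0$. Since $M\tau_k\le\varrho$, (13) shows that $\Omega_kw_k\cdot x_1$ increases by at least $2\pi$ on $[t_{k-1}-\tau_k,t_{k-1}]$. Choose $t_k$ where its cosine is $1$. Then $\Delta G_k(t_k)\ge\Delta\zeta_k(t_k)$.
- If $\Delta\zeta_k(t_{k-1})<0$, the same argument gives a time $t_k$ with $\cos(\Omega_kw_k\cdot x_2(t_k))=-1$. Then $\Delta G_k(t_k)\ge-\Delta\zeta_k(t_k)$.

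In each case, (16) follows from the Lipschitz bound on $\Delta\zeta_k$. Together with the Lipschitz bounds on the other terms of $S_k$, it yields
$$S_k(t_k)\ge S_{k-1}(t_{k-1})-\Lambda_k\tau_ks.$$
Summing over $k$ gives $\Delta H(t_K)\ge S_0(1)-\eta's$.

Let $\tau_*=\min\{1/2,\eta'/(1+\Lambda(H))\}$. On $[t_K-\tau_*,t_K]\subset[0,1]$, we obtain from (15) that
$$\Delta\hat g\ge\Delta H-\eta's\ge S_0(1)-3\eta's\ge|\Delta g(1)|+\iota(1)s-\eta s.$$
Integration over this interval proves (8) for $u_1=u_2$, with $C=1/\tau_*$.

*Part IV (Different inputs):* By symmetry, assume that $x_1(1)\in\mathcal W$ if $\iota(1)=1$. Let $\tilde x_2$ be the solution starting at $x_2(0)$ with inputs $(u_1,d)$. Gronwall's inequality gives
$$\max_{[0,1]}|\tilde x_2-x_2|\le Le^L\int_0^1|u_\Delta|\,d\tau.$$
Apply Part III to $(x_1,\tilde x_2)$, whose indicator at time $1$ is at least $\iota(1)$. Since $g$ and $\hat g$ are Lipschitz on $Q$, replacing $\tilde x_2$ by $x_2$ changes each term by at most $C\int_0^1|u_\Delta|\,d\tau$. This proves (8). ∎
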